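\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\tT}{\tilde{\boldsymbol{T}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\sk}[1]{[#1]_{\times}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vexR}{\mathbf{vex}(\boldsymbol{\mathcal{P}}_{a}(\tilde{R}))}

\begin{document}

\title{Position Accuracy of Prescribed Performance Pose Filters on SE(3): A Two-Thirds Divergence Law in Straight Flight and Sharp Rates on Bounded Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prescribed performance pose filters of Hashim, Brown and McIsaac confine the invariant error on $\mathbb{SE}(3)$ to a shrinking set chosen by the user. This paper determines what that guarantee implies for the distance between the estimated position $\hat P$ and the true position $P$. The analysis covers the semi-direct filter, and the direct filter with isotropic weights, under noise-free measurements and constant velocity biases. On every motion of bounded speed, $\|\hat P-P\|\le C(1+\|P\|)^{2/3}$. Straight flight at constant velocity and attitude attains this exponent. For all gains and almost every admissible initial error, the invariant error respects its bounds and tends to the identity, while the velocity bias estimate tends to a wrong value and $\|\hat P-P\|$ grows like $t^{2/3}$. When position and angular velocity are bounded, the attitude and position errors are $O(t^{-1/8})$ and the bias error is $O(t^{-1/4})$. These worst-case exponents are also sharp. One additional correction term keeps the position error bounded on all motions of bounded speed.
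\end{abstract}

\begin{IEEEkeywords}
Pose estimation, nonlinear observer, SE(3), prescribed performance function, invariant error, bias estimation, convergence rate.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{erial}, underwater and space vehicles rely on estimates of their attitude and position, which are commonly computed from biased velocity sensors together with vector and landmark measurements. Nonlinear complementary filters perform this task on $\mathbb{SO}(3)$ \cite{mahony} and on $\mathbb{SE}(3)$ \cite{vasconcelos,hua,khosravian,wang}. They are usually analyzed through an invariant error such as $\tT=\hat{\boldsymbol T}\boldsymbol T^{-1}$. The translational part of this error is $\tP=\hat P-\tR P$, where $\tR$ is the attitude error. A guidance system, however, is affected by $\hat P-P$.

It is known that the passage from one error to the other involves the size of the trajectory. Koldychev and Nielsen \cite[Prop.~6.2]{koldychev} transfer exponential convergence from the invariant error to the state when the trajectory is bounded. Bounded trajectories are also assumed for the bias observers in \cite{hua,khosravian} and for the globally exponentially stable hybrid observers in \cite{wang}. The exponential rates in \cite[Thm.~5.3]{khosravian} and \cite[Thm.~1]{wang} further require a cost which is quadratic near the identity.

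Prescribed performance \cite{bechlioulis} offers a different type of guarantee, in which the error stays between boundaries selected in advance. Hashim, Brown and McIsaac brought this idea to attitude filters \cite{hashimSO3} and pose filters \cite{hashim}, and it was later extended to simultaneous localization and mapping \cite{hashimSLAM}. The theorems of \cite{hashim} state that $\tT$ obeys its boundaries and tends to the identity. They do not restrict the range of the vehicle, give no rate inside the final set, and assert only boundedness of the bias error. The cost used there is quartic in the attitude error, so the exponential theory does not apply even to bounded motions.

This paper asks how far the estimated position can be from the true one while the prescribed performance is being met. The question is answered for the semi-direct filter of \cite{hashim} and for the direct filter with isotropic weights, in the noise-free setting of the original analysis. The contributions are the following.
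\begin{enumerate}
\item[\textbf{1)}] On every motion of bounded speed, $\|\hat P-P\|\le C(1+\|P\|)^{2/3}$. With one additional correction term, $\hat P-P$ is bounded (Theorem~\ref{thm:upper}).
\item[\textbf{2)}] In straight flight at constant velocity and attitude, $\tT\to\I_4$. Yet for an open set of admissible initial errors of full measure, the velocity bias error has a nonzero limit, and so does $t^{-2/3}(\hat P-P)$. The second limit is an explicit function of the first (Theorem~\ref{thm:line}).
\item[\textbf{3)}] When position and angular velocity are bounded, all errors tend to zero. The worst-case rates are exactly $t^{-1/8}$ for attitude and position and $t^{-1/4}$ for the bias (Theorem~\ref{thm:bounded}).
\end{enumerate}

The proofs draw on several established techniques. Perturbed energies give sharp algebraic rates for degenerate autonomous oscillators \cite{haraux,ghisi}, and decay estimates by difference inequalities go back to Nakao \cite{nakao}. The almost-everywhere statement combines an invariant cone, as in the theory of inertial manifolds \cite{malletparet}, with a volume argument in the spirit of \cite{rantzer}. The error system here is non-autonomous and has unbounded coefficients in straight flight, so all the required estimates are proved directly.

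Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:problem} recalls the filters and derives their error dynamics. Section~\ref{sec:main} presents the three theorems, Section~\ref{sec:disc} discusses them, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Identities}\label{sec:prelim}

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For $x,y\in\mathbb R^3$, $\sk{x}y=x\times y$, and $\mathbf{vex}$ is the inverse of $\sk{\cdot}$. Also, $\boldsymbol{\mathcal P}_a(M)=\frac12(M-M^\top)$ and $\|\tR\|_I=\frac14\Tr\{\I_3-\tR\}$.

A rotation $\tR$ through an angle $\theta\in[0,\pi)$ has a Rodrigues vector $\rho\in\mathbb R^3$, with $\|\rho\|=\tan(\theta/2)$ and $\tR=(\I_3-\sk\rho)^{-1}(\I_3+\sk\rho)$. The following identities are standard \cite{shuster}:
\begin{gather}
\tR\rho=\rho,\qquad \|\tR\|_I=\frac{\|\rho\|^2}{1+\|\rho\|^2},\qquad \vexR=\frac{2\rho}{1+\|\rho\|^2},\label{eq:rod}\\
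2\sk\rho\tR=(\I_3+\sk\rho)(\tR-\I_3),\qquad \|(\tR-\I_3)x\|=\frac{2\|\rho\times x\|}{\sqrt{1+\|\rho\|^2}}.\label{eq:cayley}
\end{gather}
If $\dot{\tR}=\tR\sk\omega$, then $\dot\rho=\frac12G(\rho)\omega$, where $G(\rho)=\I_3+\sk\rho+\rho\rho^\top$.

The letters $c,C$ denote positive constants which may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. These constants, and those in $O(\cdot)$, are independent of time. Unless stated otherwise, they may depend on the design parameters, the motion and the initial error.

\section{Problem Formulation}\label{sec:problem}

\subsection{Pose Kinematics and the Filters}

The attitude $R\in\mathbb{SO}(3)$ and the position $P\in\mathbb R^3$ satisfy $\dot R=R\sk\Omega$ and $\dot P=RV$ for $t\ge0$, where $\Omega$ and $V$ are continuous. The error $\tT$ has components $\tR=\hat RR^\top$ and $\tP=\hat P-\tR P$.

\begin{assum}\label{as:1}
The velocity sensors provide $\Omega_m=\Omega+b_\Omega$ and $V_m=V+b_V$ with constant unknown biases. The vector and landmark measurements are exact and determine the pose, so that $\tR$ and $\tP$ are available to the filter.
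\end{assum}

Let $e_1=\|\tR\|_I$ and $[e_2,e_3,e_4]^\top=\tP$. The performance functions are $\xi_i(t)=(\xi_i^0-\xi_i^\infty)\exp(-\ell_it)+\xi_i^\infty$, with $\xi_i^0\ge\xi_i^\infty>0$ and $\ell_i>0$. As in \cite[Prop.~1]{hashim}, the boundaries are symmetric, $\bar\delta_i=\underline\delta_i=\delta_i>0$. Define
\[
h_i=\delta_i\xi_i,\qquad \E_i=\frac12\ln\frac{h_i+e_i}{h_i-e_i},\qquad \mu_i=\frac{h_i}{h_i^2-e_i^2},\qquad g_i=\mu_i\E_i,\qquad \Lambda_i=\frac{\dot\xi_i}{\xi_i}\le0 .
\]
Put $\E_P=[\E_2,\E_3,\E_4]^\top$, $g_P=[g_2,g_3,g_4]^\top$ and $\Lambda_P=\mathrm{diag}(\Lambda_2,\Lambda_3,\Lambda_4)$. For gains $k_R,k_w,\gamma>0$, consider the filter
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot{\hat R}&=\hat R\sk{\Omega_m-\hat b_\Omega-\hat R^\top W_\Omega}, &
\dot{\hat P}&=\hat R(V_m-\hat b_V-W_V),\\
\dot{\hat b}_\Omega&=\tfrac\gamma2g_1\hat R^\top\vexR+\gamma\hat R^\top\sk{\tP-\hat P}g_P, &
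\dot{\hat b}_V&=\gamma\hat R^\top g_P,\\
W_\Omega&=\frac{k_Rg_1-\Lambda_1}{2(1-\|\tR\|_I)}\vexR, &
W_V&=\hat R^\top\big(k_wg_P+\sk{\tP-\hat P}W_\Omega-\Lambda_P\tP\big).
\end{aligned}
\end{equation}
The choice $k_R=4k_w$ gives the semi-direct filter of \cite{hashim}. The choice $k_R=k_w$ gives the direct filter with weight matrix $\mathbf M_{\rm R}=\I_3$.

Let $\tb_\Omega=b_\Omega-\hat b_\Omega$, $\tb_V=b_V-\hat b_V$ and $\tb=(\tb_\Omega,\tb_V)$. An initial error is \emph{admissible} if $\Tr\{\tR(0)\}\ne-1$ and $|e_i(0)|<h_i(0)$ for all $i$. In the coordinates $(\rho,\tP,\tb)$, the admissible errors form an open subset of $\mathbb R^{12}$, which is given Lebesgue measure.

\subsection{Error Dynamics}

Define
\[
r=R^\top P,\qquad \sigma=k_Rg_1-\Lambda_1\ge0,\qquad \kappa=\tfrac12(1+\|\rho\|^2)\sigma,\qquad f=\frac{g_1\rho}{1+\|\rho\|^2},\qquad L=\tfrac12\|\E\|^2+\tfrac1{2\gamma}\|\tb\|^2 .
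\]
The function $L$ is the Lyapunov function of \cite{hashim}.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{as:1}, the solution from any admissible initial error exists for all $t\ge0$ and satisfies $|e_i(t)|<h_i(t)$ and
\begin{align}
\dot\rho&=\tfrac12G(\rho)R\tb_\Omega-\kappa\rho,\label{eq:rho}\\
\dot{\tP}&=\hat R(\tb_V+r\times\tb_\Omega)-k_wg_P+\Lambda_P\tP,\label{eq:P}\\
\dot{\tb}_\Omega&=-\gamma R^\top f+\gamma\, r\times\hat R^\top g_P,\qquad \dot{\tb}_V=-\gamma\hat R^\top g_P,\label{eq:b}\\
\dot L&=-k_Rg_1^2e_1-k_w\|g_P\|^2.\label{eq:L}
\end{align}
The signals $\E,\rho,\tP,\tb,g_i,\sigma$ are bounded, uniformly over all motions and over compact sets of admissible initial errors.
\end{lem}
\textbf{Proof.} See Appendix A.

Put $h=\delta_1\xi_1^\infty$, $a=k_R/(2h^2)$, $\ell=\min_i\ell_i$ and $D=\mathrm{diag}((\delta_i\xi_i^\infty)^{-2})_{i=2,3,4}$. Wherever $\E$ and $\rho$ are bounded, the definitions give
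\begin{gather}
\E_1\asymp g_1\asymp e_1\asymp\|\rho\|^2,\qquad \|f\|\asymp\|\rho\|^3,\qquad \|\E_P\|\asymp\|g_P\|\asymp\|\tP\|,\qquad -\dot L\asymp\|\rho\|^6+\|\tP\|^2,\label{eq:sizes}\\
\begin{gathered}
\kappa=a\|\rho\|^2+O(\|\rho\|^4+e^{-\ell t}),\qquad f=h^{-2}\|\rho\|^2\rho+O(\|\rho\|^5+e^{-\ell t}),\\
g_P=D\tP+O(\|\tP\|^3+e^{-\ell t}).
\end{gathered}\label{eq:taylor}
\end{gather}
These Taylor expansions may be differentiated with respect to $\rho$ and $\tP$. In particular, the attitude correction is cubic once the boundaries have settled.

\subsection{Decomposition of the Bias Error}

Equation \eqref{eq:P} contains only one combination of the two biases. To isolate it, let $S=(\I_3-\sk r^2)^{1/2}\ge\I_3$, which commutes with $\sk r$, and define
\[
\begin{bmatrix}w\\ m\end{bmatrix}=\mathcal O\begin{bmatrix}\tb_V\\ \tb_\Omega\end{bmatrix},\qquad
\mathcal O=\begin{bmatrix}S^{-1}&S^{-1}\sk r\\ S^{-1}\sk r&S^{-1}\end{bmatrix}.
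\]
The matrix $\mathcal O$ is orthogonal. Hence $\|\tb\|^2=\|w\|^2+\|m\|^2$ and
\begin{equation}\label{eq:inverse}
\tb_V=S^{-1}(w-r\times m),\qquad \tb_\Omega=S^{-1}(m-r\times w).
\end{equation}
Equations \eqref{eq:P} and \eqref{eq:b} become
\begin{equation}\label{eq:wm}
\dot{\tP}=\hat RSw-k_wg_P+\Lambda_P\tP,\qquad
\begin{bmatrix}\dot w\\ \dot m\end{bmatrix}=-\gamma\begin{bmatrix}S\hat R^\top g_P+S^{-1}\sk rR^\top f\\ S^{-1}R^\top f\end{bmatrix}+\dot{\mathcal O}\mathcal O^\top\begin{bmatrix}w\\ m\end{bmatrix}.
\end{equation}
The next lemma shows that the pair $(\tP,w)$ is exponentially damped, however large $S$ is.

\begin{lem}\label{lem:fast}
Let $Q(t)\in\mathbb{SO}(3)$ and $S(t)=S(t)^\top\ge\I_3$, with $\dot Q$ and $\frac{d}{dt}S^{-1}$ bounded. Suppose that the signals $p,w,g\in\mathbb R^3$ and $\Phi,\phi\ge0$ satisfy $\|g\|\asymp\|p\|$, $\Phi\asymp\|p\|^2$ and
\[
\dot p=QSw+O(\|p\|+\phi),\qquad \dot w=-\gamma SQ^\top g+O(\phi),\qquad \dot\Phi=g^\top QSw-k_w\|g\|^2+O(\|p\|\phi).
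\]
Then there is a function $F\asymp\|p\|^2+\|w\|^2$ such that $\dot F\le-cF+C\phi^2$. The constants depend only on those in the hypotheses.
\end{lem}
\textbf{Proof.} See Appendix A.

\section{Accuracy of the Pose Filters}\label{sec:main}

\subsection{Motions of Bounded Speed}

Since $\hat P-P=\tP+(\tR-\I_3)P$, the prescribed boundaries alone allow a position error proportional to $\|P\|$. The filter does better than this.

\begin{thm}\label{thm:upper}
Consider the filter \eqref{eq:filter} under Assumption~\ref{as:1}, with $V$ bounded and an admissible initial error.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $\|\hat P(t)-P(t)\|\le C(1+\|P(t)\|)^{2/3}$ for all $t\ge0$.
\item[(ii)] If $W_\Omega$ is replaced throughout \eqref{eq:filter} by $W_\Omega+k_0\rho$ with $k_0>0$, then $|e_i(t)|<h_i(t)$ still holds and $\hat P-P$ is bounded.
\end{enumerate}
\end{thm}

No bound on the angular velocity is needed in Theorem~\ref{thm:upper}.

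\textbf{Proof.} Let $d=\hat P-P$. Then $W_\Omega=\sigma\rho$ and $(\tR-\I_3)P=d-\tP$. By \eqref{eq:filter} and \eqref{eq:cayley},
\[
\dot d=(\hat R-R)V+\hat R\tb_V-k_wg_P+\Lambda_P\tP-\tfrac\sigma2(\I_3+\sk\rho)(d-\tP).
\]
Lemma~\ref{lem:basic} and $d^\top\sk\rho d=0$ give, for $d\ne0$,
\begin{equation}\label{eq:d}
\tfrac{d}{dt}\|d\|\le C-\tfrac\sigma2\|d\|.
\end{equation}
Let $\varphi=K(1+\|P\|^2)^{1/3}$ with $K>\|d(0)\|+2\sup_t\|\tP\|$. Suppose that there is a first time at which $\|d\|=\varphi$. At that time \eqref{eq:cayley} gives $\varphi/2\le\|d-\tP\|\le2\sqrt{e_1}\|P\|$, so that $\sigma\ge ce_1\ge c\varphi^2/\|P\|^2$. Therefore
\[
\tfrac{d}{dt}(\|d\|-\varphi)\le C-cK^3+K\sup_t\|V\|,
\]
with $c,C$ independent of $K$. For large $K$ the right side is negative, which is a contradiction. This proves (i).

In (ii), $\sigma$ is replaced by $\sigma+k_0$. This adds $-k_0g_1e_1\le0$ to \eqref{eq:L} and leaves the rest of the proof of Lemma~\ref{lem:basic} unchanged. Now \eqref{eq:d} gives $\frac d{dt}\|d\|\le C-\frac{k_0}2\|d\|$, and $d$ is bounded. \hfill$\blacksquare$

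\subsection{Straight Flight}

\begin{thm}\label{thm:line}
Consider the filter \eqref{eq:filter} under Assumption~\ref{as:1}. Let $\Omega=0$ and let $V\neq0$ be constant, so that $P(t)=P(0)+tv$ with $v=RV$.
\begin{enumerate}
\item[(i)] For every admissible initial error, $\theta=O(t^{-1/3})$ and $\tP=O(t^{-1})$, so $\tT\to\I_4$. Moreover $\tb_\Omega\to0$, and $R\tb_V$ tends to a vector $\beta$ orthogonal to $v$.
\item[(ii)] If $\beta\ne0$, then
\begin{equation}\label{eq:law}
\lim_{t\to\infty}\frac{\hat P(t)-P(t)}{t^{2/3}}=2\left(\frac{h^2\|v\|^2}{k_R}\right)^{1/3}\frac{\beta}{\|\beta\|^{2/3}}.
\end{equation}
\item[(iii)] The admissible initial errors with $\beta\ne0$ form an open set, and those with $\beta=0$ have measure zero.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:line} shows that the exponent in Theorem~\ref{thm:upper} is sharp. It also shows that divergence occurs for every choice of gains and from arbitrarily small initial errors.

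\textbf{Proof.} Replacing $\tb_\Omega,\tb_V$ by $R\tb_\Omega,R\tb_V$, we may assume that $R=\I_3$, $r=P$ and $\hat R=\tR$. Fix $t_0\ge1$ such that $\|P\|\asymp t$ on $[t_0,\infty)$, and work on this interval. Put
\[
n=P/\|P\|,\qquad n_\infty=v/\|v\|,\qquad j=\sqrt{1+\|P\|^2},\qquad y=n^\top\rho,\qquad m=\alpha n+\nu\ \text{ with }\ \nu\perp n .
\]
Then $S=nn^\top+j(\I_3-nn^\top)$. The derivatives of $n$, $1/j$ and $\|P\|/j$ are $O(t^{-2})$, and hence so is $\dot{\mathcal O}$. From \eqref{eq:inverse} and \eqref{eq:wm},
\begin{gather}
\tb_\Omega=\alpha n+(\nu-P\times w)/j,\qquad \tb_V=S^{-1}w-P\times\nu/j,\label{eq:bline}\\
\dot\alpha=-\gamma n^\top f+O(t^{-2}\|\tb\|),\qquad \dot\nu=-\gamma j^{-1}(\I_3-nn^\top)f+O(t^{-2}\|\tb\|).\label{eq:alnu}
\end{gather}
The remainders in \eqref{eq:alnu} are linear in $(w,\alpha,\nu)$, with coefficients that depend only on $t$. Lemma~\ref{lem:fast} applies with $p=\tP$, $g=g_P$, $Q=\tR$, $\Phi=\frac12\|\E_P\|^2$ and $\phi=\|f\|+t^{-2}$. It gives
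\begin{equation}\label{eq:Fline}
F\asymp\|\tP\|^2+\|w\|^2,\qquad \dot F\le-cF+C(\|\rho\|^6+t^{-4}).
\end{equation}

\emph{Step 1: Decay estimates and proof of (i).}
Let $H=L-\|\nu\|^2/(2\gamma)$, so that $H\asymp\|\rho\|^4+\alpha^2+\|\tP\|^2+\|w\|^2$. By \eqref{eq:sizes} and \eqref{eq:alnu},
\[
\dot H\le-c\|\rho\|^6+Ct^{-1}\|\rho\|^3\|\nu\|+Ct^{-2}\|\nu\|(\|\nu\|+|\alpha|+\|w\|).
\]
By \eqref{eq:rho} and \eqref{eq:bline}, $\dot y=\frac12(1+y^2)\alpha+O(\|w\|+\|\rho\|^3+t^{-1})$. The error signals are bounded, so Young's inequality yields
\begin{align*}
\tfrac d{dt}(|\alpha|\alpha y)&\ge\tfrac12|\alpha|^3-C\alpha^2(\|w\|+\|\rho\|^3+t^{-1})-C|\alpha|(\|\rho\|^4+t^{-2})\\
&\ge\tfrac14|\alpha|^3-C(\|w\|^2+\|\rho\|^6+t^{-3}).
\end{align*}
Set $\bar H=H+\eta_1F-\eta_2|\alpha|\alpha y$, choosing first $\eta_1>0$ and then $\eta_2>0$ small. Then $\bar H\asymp H$. Combining the last two displays with \eqref{eq:Fline} and using Young's inequality again,
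\begin{equation}\label{eq:H}
\begin{aligned}
\dot{\bar H}&\le-c(\|\rho\|^6+|\alpha|^3+\|\tP\|^2+\|w\|^2)+C(t^{-2}\|\nu\|^2+t^{-3})\\
&\le-c\bar H^{3/2}+C(t^{-2}\|\nu\|^2+t^{-3}).
\end{aligned}
\end{equation}
Since $\nu$ is bounded, $Kt^{-4/3}$ is a supersolution of \eqref{eq:H} for large $K$. Thus $H=O(t^{-4/3})$. It follows from \eqref{eq:Fline} that $F=O(t^{-2})$, and from \eqref{eq:alnu} that $\dot\nu=O(t^{-2})$. Hence
\begin{equation}\label{eq:rates1}
\rho=O(t^{-1/3}),\qquad \alpha=O(t^{-2/3}),\qquad \tP,\,w=O(t^{-1}),\qquad \nu=\nu_\infty+O(t^{-1}),
\end{equation}
for some $\nu_\infty\perp v$. By \eqref{eq:bline}, (i) holds with $\beta=-n_\infty\times\nu_\infty$, that is, $\nu_\infty=n_\infty\times\beta$. The constants are uniform on compact sets of admissible initial errors. Therefore $\beta$ depends continuously on the initial error, and $\{\beta\ne0\}$ is open.

If $\beta=0$, then $\nu=O(t^{-1})$, and $Kt^{-2}$ is a supersolution of \eqref{eq:H} for large $K$. Now \eqref{eq:Fline} gives $F=O(t^{-3})$ and \eqref{eq:alnu} gives $\dot\nu=O(t^{-5/2})$. Thus
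\begin{equation}\label{eq:rates2}
\beta=0\quad\Longrightarrow\quad\rho=O(t^{-1/2}),\qquad \alpha=O(t^{-1}),\qquad \nu,\,\tP,\,w=O(t^{-3/2}).
\end{equation}

\emph{Step 2: Proof of (ii).}
To remove $w$ from the attitude equation, define
\[
\zeta=\rho+N(t,\rho)\tP,\qquad N=\frac1{2j^2}G(\rho)\sk P\tR^\top .
\]
Since $\sk PS=j\sk P$, equations \eqref{eq:rho}, \eqref{eq:wm} and \eqref{eq:bline} give
\begin{equation}\label{eq:zeta}
\dot\zeta=\tfrac12G(\rho)(\alpha n+\nu/j)-\kappa\rho+\chi,\qquad \chi=N(\Lambda_P\tP-k_wg_P)+\dot N\tP=O(\|\tP\|/t).
\end{equation}
Let $\varepsilon=t^{-1/3}$, $X=\zeta/\varepsilon$ and $A=\alpha/\varepsilon^2$, and let a prime denote $\varepsilon^{-2}\frac d{dt}$. By \eqref{eq:rates1}, $X$ and $A$ are bounded and $\zeta-\rho=O(t^{-2})$. Define $X_*\neq0$ and $Y$ by
\[
a\|X_*\|^2X_*=\frac{\nu_\infty}{2\|v\|},\qquad Y=\|X\|^2X-\|X_*\|^2X_* .
\]
Note that $X_*\perp n_\infty$ and $n=n_\infty+O(\varepsilon^3)$. Substituting \eqref{eq:taylor} and \eqref{eq:rates1} into \eqref{eq:zeta} and \eqref{eq:alnu} yields
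\begin{equation}\label{eq:scaled}
X'=\frac A{2\varepsilon}n_\infty+\frac A2X\times n_\infty-aY+O(\varepsilon),\qquad A'=-\frac{\gamma}{h^2\varepsilon}n_\infty^\top Y+O(\varepsilon).
\end{equation}
Consider
\[
B=\tfrac14\|X\|^4-\|X_*\|^2X_*^\top X+\tfrac34\|X_*\|^4+\frac{h^2}{4\gamma}A^2,
\]
whose gradient in $X$ is $Y$. We have
\[
Y^\top(X-X_*)=\tfrac12(\|X\|^2+\|X_*\|^2)\|X-X_*\|^2+\tfrac12(\|X\|^2-\|X_*\|^2)^2\ge\tfrac12\|X_*\|^2\|X-X_*\|^2 .
\]
Hence $B\asymp\|X-X_*\|^2+A^2$, and $x=n_\infty^\top X$ satisfies $|x|\le\|X-X_*\|\le C\|Y\|$. The terms of order $1/\varepsilon$ cancel in $B'$, leaving
\[
B'=-a\|Y\|^2+\tfrac12A\psi+O(\varepsilon),\qquad \psi=-\|X_*\|^2X_*^\top(X\times n_\infty).
\]
By \eqref{eq:scaled}, $\psi'=O(1)$ and $\varepsilon x'=A/2+O(\varepsilon)$. Also $\varepsilon'=O(\varepsilon^2)$. Therefore
\[
(\varepsilon x\psi)'=\tfrac12A\psi+O(\varepsilon),\qquad (\varepsilon xA)'\ge\tfrac12A^2-C\|Y\|^2-C\varepsilon .
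\]
For small $\eta_3>0$, the function $\bar B=B-\varepsilon x\psi-\eta_3\varepsilon xA=B+O(\varepsilon)$ thus satisfies $\bar B'\le-c\bar B+C\varepsilon$. Since $\varepsilon\to0$ and $\int^\infty\varepsilon^2dt=\infty$, it follows that $B\to0$. Hence $t^{1/3}\rho\to X_*$.

Finally, $\hat P-P=2\rho\times P+O(t^{1/3})$, so $t^{-2/3}(\hat P-P)\to2X_*\times v$. This is \eqref{eq:law}, because $X_*=(2a\|v\|)^{-1/3}\|\beta\|^{-2/3}n_\infty\times\beta$.

\emph{Step 3: Accumulated damping when $\beta=0$.}
We claim that every solution with $\beta=0$ satisfies
\begin{equation}\label{eq:budget}
\int_{t_0}^ta\|\rho\|^2\,d\tau\le\ln t+C.
\end{equation}
The coefficient of $\ln t$ is essential in Step 4. By \eqref{eq:rates2},
\begin{gather*}
\dot\rho=\tfrac12\alpha n+O(t^{-3/2}),\qquad \dot\alpha=-\gamma h^{-2}\|\rho\|^2y+O(t^{-5/2}),\\
L=\frac{\|\rho\|^4}{2h^2}+\frac{\alpha^2}{2\gamma}+O(t^{-3}),\qquad \dot L=O(t^{-3}),\qquad \dot L\le-k_Rh^{-4}\|\rho\|^6+O(t^{-4}).
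\end{gather*}
Let $Z=\alpha y(\|\rho\|^2-\frac23y^2)=O(t^{-5/2})$. Then
\[
\dot Z=\tfrac12\alpha^2\|\rho\|^2-\gamma h^{-2}\|\rho\|^2y^2\big(\|\rho\|^2-\tfrac23y^2\big)+O(t^{-7/2}).
\]
Since $y^2(\|\rho\|^2-\frac23y^2)\le\frac38\|\rho\|^4$ and $a=k_R/(2h^2)$,
\begin{equation}\label{eq:virial}
a\|\rho\|^2L\le\frac{7a}{8h^2}\|\rho\|^6+\frac a\gamma\dot Z+Ct^{-7/2}\le-\frac7{16}\dot L+\frac a\gamma\dot Z+Ct^{-7/2}.
\end{equation}
Fix $\lambda>0$ and put $L_\lambda=L+\lambda^2t^{-2}$. Then $L_\lambda\asymp t^{-2}$ and $-\dot L\le-\dot L_\lambda$. Divide \eqref{eq:virial} by $L_\lambda$ and integrate. The integral of $\dot Z/L_\lambda$ is bounded, by integration by parts, because $Z/L_\lambda=O(t^{-1/2})$ and $Z\dot L_\lambda/L_\lambda^2=O(t^{-3/2})$. Hence
\[
\int_{t_0}^ta\|\rho\|^2\frac L{L_\lambda}\,d\tau\le\frac78\ln t+C_\lambda .
\]
On the other hand, $\|\rho\|^2\le C\sqrt L$ and $L_\lambda\ge2\lambda\sqrt L/t$. These give $a\|\rho\|^2(1-L/L_\lambda)\le C\lambda/t$, with $C$ independent of $\lambda$. Choosing $C\lambda\le1/8$ proves \eqref{eq:budget}.

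\emph{Step 4: Proof of (iii).}
We show that the flow does not contract volume fast enough for a set of positive measure to obey \eqref{eq:rates2}. Choose a constant unit vector $n_0$ orthogonal to $P(0)$ and $v$, and identify $\nu$ with its two components in the frame $(n_0,n\times n_0)$. Put
\[
s=(\zeta,\ t^{1/2}\alpha,\ \nu)\in\mathbb R^6,\qquad z=(\tP,w)\in\mathbb R^6 .
\]
For $K\in\mathbb N$, let $\mathcal B_t$ be the convex set of $(s,z)$ defined by
\[
\|\zeta\|\le Kt^{-1/2},\qquad |t^{1/2}\alpha|\le Kt^{-1/2},\qquad \|\nu\|\le Kt^{-3/2},\qquad \|z\|\le Kt^{-3/2}.
\]
Its projection onto the $s$ coordinates has volume $Ct^{-5}$. Let $\mathcal N_K$ be the set of admissible initial errors for which, at all $t\ge t_0$, one has $(s,z)\in\mathcal B_t$, $\|\rho\|\le Kt^{-1/2}$, and \eqref{eq:budget} with $C=K$. These sets are relatively closed. They cover $\{\beta=0\}$ by \eqref{eq:rates2} and Step 3, so it suffices to prove that each is null. From now on the constants depend on $K$ but not on the solution.

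The matrix $N$ and its partial derivatives are $O(t^{-1})$. For large $t$, $(s,z)$ are therefore smooth coordinates on a fixed neighborhood of zero error, and their range contains $\mathcal B_t$. On $\mathcal B_t$ we have $\partial\rho/\partial\zeta=\I_3+O(t^{-5/2})$ and $\partial\rho/\partial\tP=O(t^{-1})$. The derivative of $\chi$ is $O(t^{-1})$ with respect to $\tP$, and $O(t^{-5/2})$ with respect to the other coordinates. Write \eqref{eq:zeta} and \eqref{eq:alnu} as $\dot s=\mathcal F(t,s,z)$. Use \eqref{eq:taylor}, together with $\mathrm{div}_\rho(\|\rho\|^2\rho)=5\|\rho\|^2$ and $\mathrm{div}_\rho(G(\rho)\omega)=4\rho^\top\omega$ for fixed $\omega$. On $\mathcal B_t$ this gives
\begin{equation}\label{eq:jac}
\partial_s\mathcal F=O(t^{-1/2}),\qquad \partial_z\mathcal F=O(t^{-1}),\qquad \Tr\{\partial_s\mathcal F\}=\frac1{2t}-5a\|\rho\|^2+O(t^{-3/2}).
\end{equation}

Let $(\Delta s,\Delta z)$ be either the difference of two solutions starting in $\mathcal N_K$, or a solution of the variational equation along one such solution. Let $Q$ be the attitude error of the first solution, and put $p=\Delta\tP$ and $\phi=t^{-1/2}(\|\Delta s\|+\|\Delta z\|)$. On $\mathcal B_t$ we have $\|S\|\,\|z\|=O(t^{-1/2})$ and $\partial g_P/\partial\tP=D+O(t^{-3})$. Hence \eqref{eq:wm} gives
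\[
\dot p=QS\Delta w-k_wDp+O(\phi),\qquad \Delta\dot w=-\gamma SQ^\top Dp+O(\phi).
\]
Lemma~\ref{lem:fast}, with $g=Dp$ and $\Phi=\frac12p^\top Dp$, provides $F_\Delta\asymp\|\Delta z\|^2$ such that $\dot F_\Delta\le-cF_\Delta+C\phi^2$. Also $\Delta\dot s=O(\phi)$, by \eqref{eq:jac} and convexity of $\mathcal B_t$. For $\eta\in(0,1)$, set $\Gamma=F_\Delta-\eta^2\|\Delta s\|^2$. There is a time $t_1=t_1(\eta,K)$ such that
\[
\dot\Gamma\le-cF_\Delta+Ct^{-1/2}(F_\Delta+\|\Delta s\|^2)\le-\tfrac c2\Gamma,\qquad t\ge t_1 .
\]
If $\Delta z(t_1)=0$ and $\Delta s(t_1)\ne0$, then $\Gamma$ remains negative. Consequently
\begin{equation}\label{eq:cone}
\Delta s(t)\ne0\quad\text{and}\quad\|\Delta z(t)\|\le C\eta\|\Delta s(t)\|,\qquad t\ge t_1,
\end{equation}
where $C$ is independent of $\eta$.

Suppose that $\mathcal N_K$ has positive measure. Then so does its image under the flow at time $t_1$. By Fubini's theorem, some slice $\Sigma$ of that image, on which $z$ is constant, has positive six-dimensional measure. On the plane of this slice consider the map $s(t_1)\mapsto s(t)$, which is $C^1$ near $\Sigma$. By \eqref{eq:cone} for differences, it is injective on $\Sigma$. By \eqref{eq:cone} for variations, its Jacobian matrix $J$ is invertible at the points of $\Sigma$, and $\partial z(t)/\partial s(t_1)=MJ$ with $\|M\|\le C\eta$. Liouville's formula and \eqref{eq:jac} give
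\[
\frac d{dt}\ln\det J=\Tr\{\partial_s\mathcal F+(\partial_z\mathcal F)M\}\ge\frac{1/2-C\eta}{t}-5a\|\rho\|^2-Ct^{-3/2}.
\]
Take $\eta$ with $C\eta\le1/4$. Then \eqref{eq:budget} implies $\det J\ge ct^{-19/4}$ on $\Sigma$. The image of $\Sigma$ thus has volume at least $ct^{-19/4}$, but it lies in a set of volume $Ct^{-5}$. This is impossible for large $t$, so $\mathcal N_K$ is null. \hfill$\blacksquare$

\subsection{Bounded Motions}

\begin{thm}\label{thm:bounded}
Consider the filter \eqref{eq:filter} under Assumption~\ref{as:1}.
\begin{enumerate}
\item[(i)] If $P$ and $\Omega$ are bounded, then for every admissible initial error
\[
\theta=O(t^{-1/8}),\qquad \|\hat P-P\|=O(t^{-1/8}),\qquad \|\tb\|=O(t^{-1/4}).
\]
\item[(ii)] For every choice of design parameters, there are a motion with smooth bounded velocities and $\|P\|\equiv1$, and an initial error with $\tT(0)=\I_4$, such that each of $t^{1/8}\theta$, $t^{1/8}\|\hat P-P\|$ and $t^{1/4}\|\tb\|$ has a positive upper limit as $t\to\infty$.
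\end{enumerate}
\end{thm}

Theorem~\ref{thm:bounded} shows that both biases are identified on bounded motions, with no excitation condition. Its exponents cannot be improved by the gains or by the rates $\ell_i$.

\textbf{Proof.} Fix $t$ and put $\mathcal I=\int_t^{t+1}(\|\rho\|+\|\tP\|)\,d\tau$. By \eqref{eq:sizes}, H\"older's inequality and boundedness of $L$,
\[
\mathcal I\le C\big(L(t)-L(t+1)\big)^{1/6}.
\]
Since $r$ and $\Omega$ are bounded, \eqref{eq:rho}--\eqref{eq:b} imply
\[
\dot{\tb}=O(\|\rho\|+\|\tP\|),\qquad \tfrac d{dt}(R^\top\rho)=\tfrac12\tb_\Omega+O(\|\rho\|),\qquad \tfrac d{dt}(R^\top\tP)=\tb_V+O(\|\tb_\Omega\|+\|\rho\|+\|\tP\|).
\]
By the first relation, $\tb$ varies by at most $C\mathcal I$ on $[t,t+1]$. Multiply the second by $(\tau-t)(t+1-\tau)$ and integrate by parts. This gives $\|\tb_\Omega\|\le C\mathcal I$ on the interval. The same operation on the third relation gives $\|\tb_V\|\le C\mathcal I$. Consequently $R^\top\rho$ and $R^\top\tP$ also vary by at most $C\mathcal I$, and $\|\rho(t)\|+\|\tP(t)\|\le C\mathcal I$.

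It follows that $L(t)\le C\mathcal I^2$, and therefore $L(t+1)\le L(t)-cL(t)^3$. As long as $L>0$, this implies $L(t+1)^{-2}\ge L(t)^{-2}+2c$. Since $L$ is nonincreasing, $L=O(t^{-1/2})$. Now (i) follows from $\|\rho\|^4+\|\tP\|^2+\|\tb\|^2\le CL$ and $\|\hat P-P\|\le\|\tP\|+2\|\rho\|\|P\|$. The motion in (ii) is constructed in Appendix B. \hfill$\blacksquare$

\section{Discussion}\label{sec:disc}

The mechanism behind \eqref{eq:law} can be read from \eqref{eq:P}. The position channel detects only $\tb_V+r\times\tb_\Omega$. At a range of order $t$, a transverse velocity bias error of order one is masked by a gyro bias error of order $1/t$. The cubic attitude correction balances this gyro bias error at $\theta\asymp t^{-1/3}$. The resulting dissipation is of order $t^{-2}$, which is integrable and does not remove the bias error. Meanwhile the attitude error acts on a lever arm of order $t$.

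For a sense of scale, take the semi-direct filter with the values $\delta_1=1.3$, $\xi_1^\infty=0.07$ and $k_w=5$ used in \cite{hashim}. If $\|v\|=10$~m/s and the residual bias is $\|\beta\|=0.1$~m/s, the leading term in \eqref{eq:law} is about $0.32\,t^{2/3}$~m, or $32$~m at $t=1000$~s. This figure evaluates the asymptotic formula and is not a simulation result.

\begin{rem}
The landmark locations do not appear in \eqref{eq:rho}--\eqref{eq:b}. The divergence is governed by the distance from the origin of the inertial frame, and it persists if exact nearby landmarks are available along the whole route.
\end{rem}

\begin{rem}
Measurement noise and the direct filter with $\mathbf M_{\rm R}\ne\I_3$ are not covered. Theorem~\ref{thm:upper}(ii) asserts that the position error of the modified filter is bounded, not that it tends to zero.
\end{rem}

\section{Conclusion}\label{sec:concl}

The position accuracy of the semi-direct and isotropic direct pose filters with prescribed performance has been determined for noise-free measurements and constant biases. At bounded speed, the position error grows at most like the two-thirds power of the range. Straight flight attains this growth from almost every admissible initial error, although all prescribed boundaries are respected. When position and angular velocity are bounded, the estimates converge, with sharp worst-case rates $t^{-1/8}$ for the pose and $t^{-1/4}$ for the bias. A linear term in the attitude correction removes the divergence and preserves the prescribed boundaries.

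\section*{Appendix A}
\begin{center}\textbf{Proofs of Lemmas \ref{lem:basic} and \ref{lem:fast}}\end{center}

\emph{Lemma~\ref{lem:basic}.} By \eqref{eq:rod}, $W_\Omega=\sigma\rho$ and $\hat R^\top\rho=R^\top\rho$. Hence $\dot{\tR}=\tR\sk{R\tb_\Omega-\sigma\rho}$, which gives \eqref{eq:rho}. Differentiating $\tP$ yields
\[
\dot{\tP}=\hat R(\tb_V-W_V)+\sk{\hat P-\tP}(\hat R\tb_\Omega-W_\Omega).
\]
Since $\hat P-\tP=\hat Rr$, substitution of \eqref{eq:filter} gives \eqref{eq:P} and \eqref{eq:b}. From $\dot\E_i=\mu_i(\dot e_i-\Lambda_ie_i)$ we obtain
\[
\tfrac d{dt}\tfrac12\E_1^2=f^\top R\tb_\Omega-k_Rg_1^2e_1,\qquad \tfrac d{dt}\tfrac12\|\E_P\|^2=g_P^\top\hat R(\tb_V+r\times\tb_\Omega)-k_w\|g_P\|^2 .
\]
Adding $\tb^\top\dot{\tb}/\gamma$ proves \eqref{eq:L}. On the maximal interval of existence, $\tb$ is therefore bounded and $|e_i|\le h_i\tanh\sqrt{2L(0)}$. This also bounds $g_i$ and $\sigma$. Finally,
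\[
\tfrac d{dt}\|\rho\|^2=(1+\|\rho\|^2)(\rho^\top R\tb_\Omega-\sigma\|\rho\|^2).
\]
Since $g_1\ge e_1/h_1(0)^2$, we have $\sigma\ge k_R/(2h_1(0)^2)$ whenever $\|\rho\|\ge1$. Thus $\rho$ is bounded. The solution stays away from the singularities of \eqref{eq:filter}, so it is global. All the bounds depend only on the design parameters and on upper bounds for $L(0)$ and $\|\rho(0)\|$. \hfill$\blacksquare$

\emph{Lemma~\ref{lem:fast}.} The terms containing $S$ cancel in
\[
\tfrac d{dt}\big(\Phi+\tfrac1{2\gamma}\|w\|^2\big)=-k_w\|g\|^2+O\big((\|p\|+\|w\|)\phi\big).
\]
Since $\|S^{-1}\|\le1$,
\[
\tfrac d{dt}(p^\top QS^{-1}w)=\|w\|^2-\gamma p^\top g+O\big((\|p\|+\phi)\|w\|+\|p\|\phi\big)\ge\tfrac12\|w\|^2-C(\|p\|^2+\phi^2).
\]
By Young's inequality, $F=\Phi+\frac1{2\gamma}\|w\|^2-\eta_0p^\top QS^{-1}w$ has the required properties for small $\eta_0>0$. \hfill$\blacksquare$

\section*{Appendix B}
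\begin{center}\textbf{Proof of Theorem \ref{thm:bounded}(ii)}\end{center}

The motion alternates between two behaviors. For long periods it keeps the attitude error small, so that little of the bias error is dissipated. It then lets the remaining bias error accumulate in the attitude.

Take $P=Rr$ with a constant unit vector $r$, so that $V=\Omega\times r$, and impose $\|\Omega\|\le2\pi$. We work where $L\le1$ and $\|\rho\|\le1$. There the constants $c,C$ depend only on the design parameters. The matrices $S$ and $\mathcal O$ are constant. By \eqref{eq:wm}, \eqref{eq:sizes} and Lemma~\ref{lem:fast} with $Q=\hat R$ and $\phi=\|f\|$, there is $F\asymp\|\tP\|^2+\|w\|^2$ such that
\begin{equation}\label{eq:B1}
\|\dot m\|\le C\|\rho\|^3,\qquad \dot F\le-cF+C\|\rho\|^6,\qquad \dot L\ge-C(\|\rho\|^6+F).
\end{equation}
For a sufficiently large constant $K$, the function $\bar L=L-KF$ therefore satisfies
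\begin{equation}\label{eq:B2}
\dot{\bar L}\ge-C\|\rho\|^6 .
\end{equation}

\emph{Operating region.} Fix a small $\eta>0$, and then a time $t_1$ after which $|\Lambda_1|\le\eta$. The value $L(0)>0$ is chosen last and is sufficiently small. For $t\ge t_1$ consider the conditions
\begin{equation}\label{eq:region}
\|\rho\|\le\eta L^{1/4},\qquad F\le\eta^2L .
\end{equation}
While they hold, $\dot L\ge-C\eta^2L$, so $L$ stays positive. Moreover $\bar L=(1+O(\eta^2))L$, and $q=S^{-1}m$ satisfies $\|q\|\asymp\sqrt L$. The second condition persists as long as the first holds, since at $F=\eta^2L$ one has $\dot F-\eta^2\dot L\le(-c\eta^2+C\eta^4)L<0$.

Start with $\rho(0)=\tP(0)=w(0)=0$ and $m(0)\ne0$, and keep the body at rest on $[0,t_1]$. On this interval, \eqref{eq:rho} and \eqref{eq:B1} give $\rho=O(L(0)^{1/2})$, $F=O(L(0)^3)$ and $L=L(0)+O(L(0)^3)$, with constants depending on $t_1$. Thus \eqref{eq:region} holds at $t_1$, with $\|\rho\|\le\frac\eta2L^{1/4}$.

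\emph{Maneuvers.} Let $t_{k+1}=t_k+3$, and let a subscript $k$ denote a value at $t_k$. Given a unit vector $u$, rotate the body during $[t_k,t_k+1]$ to an attitude with $Rq_k=\|q_k\|u$, and keep it at rest until $t_{k+1}$. The required angle is at most $\pi$. Hence $\Omega$ can be chosen smooth, supported in $(t_k,t_k+1)$ and bounded by $2\pi$.

While \eqref{eq:region} holds, \eqref{eq:inverse} and \eqref{eq:B1} give $\tb_\Omega=q_k+O(\eta\sqrt{L_k})$ during the maneuver. Also $G=\I_3+O(\eta)$ and $0\le\kappa\le C\eta$. So $\|\rho\|$ increases by at most $C\sqrt{L_k}$ during a maneuver, and variation of constants in \eqref{eq:rho} gives
\[
\big\|\rho_{k+1}-\lambda_k\rho_k-\|q_k\|u\big\|\le(\tfrac12+C\eta)\|q_k\|\le\tfrac34\|q_k\|,\qquad \lambda_k=\exp\Big(-\int_{t_k}^{t_{k+1}}\kappa\,d\tau\Big).
\]
Call the maneuver \emph{inward} if $u=-\rho_k/\|\rho_k\|$ and \emph{outward} if $u=\rho_k/\|\rho_k\|$. If $\rho_k=0$, any $u$ may be used. Then
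\begin{align}
\text{inward:}\quad&\|\rho_{k+1}\|\le\max\big\{\|\rho_k\|-\tfrac14\|q_k\|,\ \tfrac74\|q_k\|\big\},\label{eq:in}\\
\text{outward:}\quad&\|\rho_{k+1}\|\ge\|\rho_k\|+\tfrac18\|q_k\|\qquad\text{provided } e^{-\ell t_k}\le L_k^{1/4}.\label{eq:out}
\end{align}
For \eqref{eq:out} we used $(1-\lambda_k)\|\rho_k\|\le C(\sqrt{L_k}+e^{-\ell t_k})\eta L_k^{1/4}\le\frac18\|q_k\|$.

\emph{Cycles.} Repeat the following three phases. In each phase, $L_*$ denotes the value of $L$ at its beginning.
\begin{enumerate}
\item[(a)] Starting from $\|\rho\|\le\frac\eta2L_*^{1/4}$, make inward maneuvers until $\|\rho_k\|\le2\|q_k\|$.
\item[(b)] Continue with inward maneuvers until $L_k\ge c_0t_k^{-1/2}$ and $e^{-\ell t_k}\le(L_k/2)^{1/4}$, where $c_0$ is specified below.
\item[(c)] Make outward maneuvers until $\|\rho_k\|\ge\frac\eta4L_*^{1/4}$. Then use one more interval of length three to turn $P$ perpendicular to $\rho_k$.
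\end{enumerate}

In (b), the inequality $\|\rho_k\|\le2\|q_k\|$ persists, by \eqref{eq:in} and $\|q_{k+1}\|=(1+O(\eta))\|q_k\|$. Hence $\|\rho\|\le C\sqrt L$ throughout this phase, and \eqref{eq:region} is preserved. By \eqref{eq:B2}, $\frac d{dt}\bar L^{-2}\le C_0$ for a constant $C_0$ independent of the cycle. Since $L\ge\bar L$, the phase ends in finite time if $c_0=(2C_0)^{-1/2}$.

In (a) and (c), consider the time during which \eqref{eq:region} and $L\ge L_*/2$ hold. By \eqref{eq:in} and \eqref{eq:out}, each inward or outward maneuver moves $\|\rho\|$ by at least $c\sqrt{L_*}$ in the desired direction. This time is therefore $O(L_*^{-1/4})$. By \eqref{eq:B2}, $\bar L$ decreases during it by at most $CL_*^{5/4}$. Since $\eta$ and $L(0)$ are small,
\[
L\ge\tfrac9{10}L_*,\qquad \|\rho\|\le\tfrac\eta2L_*^{1/4}+C\sqrt{L_*}<\eta L^{1/4}.
\]
So neither condition can fail, and the phase is completed. At the end of (c), $\|\rho\|\le\frac\eta4L_*^{1/4}+C\sqrt{L_*}\le\frac\eta2L^{1/4}$, and the next cycle can begin. This defines a motion on $[0,\infty)$ with smooth bounded velocities.

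During the last interval of (c), $\rho$ changes by $O(\sqrt{L_*})$. At its final time $t$, \eqref{eq:cayley} and \eqref{eq:region} therefore give
\[
\theta\ge c\eta L_*^{1/4},\qquad \|\hat P-P\|\ge\|(\tR-\I_3)P\|-\|\tP\|\ge c\eta L_*^{1/4},\qquad \|\tb\|\ge\|m\|\ge c\sqrt{L_*}.
\]
Here $L_*\ge c_0t^{-1/2}$, the constants are the same in every cycle, and the final times tend to infinity. This proves the claim. \hfill$\blacksquare$

\end{document}
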